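\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\prob}{\mathbb P}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}
\title{Smooth isotropic noise can lower the Langevin threshold for a tensor spike}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider Langevin dynamics on the sphere in $\R^N$ for a spike of integer degree $k\ge3$ and strength $N^\alpha$, added to a noise landscape that is independent of it. For $\alpha<(k-2)/2$ the equator lies in a deep free energy well. Ben Arous, Gheissari and Jagannath conjectured that, for Gaussian noise, the dynamics is then trapped even when started uniformly at random. We show that the well alone does not force this. For every fixed positive temperature and every $\alpha$ strictly between $(k-3)/2$ and $(k-2)/2$, we construct a non-Gaussian noise, depending on these parameters, under which the dynamics travels from the uniform measure to the spike in time $N^3$. The noise is isotropic and obeys the same derivative bounds as a spin glass. Without noise, or from the Gibbs measure of the same noise, recovery takes at least stretched exponential time. We also show that below $(k-3)/2$ no noise in this class permits polynomial time recovery from the uniform measure, so this exponent is sharp for the class. We do not settle the Gaussian conjecture between the two exponents.
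\end{abstract}
\maketitle

\section{Introduction}
The usual evidence that a local algorithm cannot find a planted signal is a free energy barrier between the signal and the uninformative states. A barrier proves slowness from a start that is in equilibrium on the uninformative side. An algorithm, however, starts from the prior, which at low temperature is very far from equilibrium. We ask how much can be gained from this difference, and we compute the answer for a tensor spike.

Let $\cS^N$ be the sphere of radius $\sqrt N$ in $\R^N$, let $v$ be a unit vector, and put $m(X)=(X,v)/\sqrt N$. For an integer $k\ge3$ consider
\begin{equation}\label{eq:H}
H(X)=H_0(X)-N\lambda\, m(X)^k,\qquad \lambda=N^\alpha,
\end{equation}
where the noise $H_0$ is a random function with rotationally invariant law. When $H_0$ is the spherical $k$-spin glass, minimizing $H$ is maximum likelihood estimation for tensor PCA \cite{MR}, which spectral methods solve for $\alpha>(k-2)/4$ \cite{MR,HSS}.

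Ben Arous, Gheissari and Jagannath \cite{BGJ} studied Langevin dynamics for \eqref{eq:H} with isotropic Gaussian noise. For $\alpha>(k-2)/2$ they proved recovery in bounded time from the uniform measure on the upper hemisphere. For $\alpha<(k-2)/2$ they found a free energy well around the equator, and showed that it traps the dynamics started from the Gibbs measure of $H_0$. They conjectured that the uniform start is trapped as well \cite[Sections 1 and 2.4]{BGJ}. Two facts support this. The dynamics is trapped when $H_0=0$, and it is hard to see how a noise that carries no information about $v$ could help. Moreover, the well is entropic: its analysis uses the noise only through isotropy and a gradient bound.

Barriers of this kind have been established in many other problems \cite{Jer,BWZ,FP,BMNW}. Lower bounds from a natural start are much rarer; see \cite{CMZ} and the survey \cite[Section 7.5.3]{Wein}. For Gaussian tensor PCA with $k=3$, Khoury \cite{Kho} proved confinement from the uniform start at sufficiently high temperature. In the other direction, the exponent $(k-2)/2$ can be beaten by changing the algorithm, so that it averages over replicas \cite{BCR} or over its own trajectory \cite{WDL,DS,Kho}.

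Here we leave the algorithm unchanged: one reversible diffusion, at a fixed temperature, with no averaging and no restart. We let the noise range over all isotropic landscapes that satisfy the derivative bounds used in \cite{BGJ}. Our main result is that in this class \emph{noise can help}. For each $\alpha\in(\frac{k-3}2,\frac{k-2}2)$ there is such a noise under which the dynamics crosses the well from the uniform measure in polynomial time. For $k=3$, an arbitrarily small power of $N$ suffices as a signal-to-noise ratio, although the well then has height of order $N^{1-2\alpha}$. A short complementary argument shows that the exponent $(k-3)/2$ cannot be lowered.

The noise we build is not Gaussian, and it is tuned to $k$, $\alpha$ and the temperature. It neither disproves the conjecture of \cite{BGJ} nor gives an algorithm for Gaussian tensor PCA. It shows that the entropy of the prior and the curvature of the signal do not determine the threshold. It also shows that a proof of the conjecture based only on isotropy, regularity and the free energy well cannot go past $(k-3)/2$.

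\section{Statements of main results}
Fix $\beta\in(0,\infty)$. Langevin dynamics is the diffusion $X_t$ on $\cS^N$ with generator $L=\Delta-\beta\langle\nabla H,\nabla\,\cdot\,\rangle$. We write $\pi_\beta\propto e^{-\beta H}$ and $\pi_{0,\beta}\propto e^{-\beta H_0}$ for the two Gibbs measures. The symbol $\prob$ refers jointly to the noise, the initial point and the Brownian motion.

\begin{definition}\label{def:reg}
A \emph{regular isotropic noise} is a sequence of centered random smooth functions $H_0:\cS^N\to\R$, with $O(N)$-invariant laws, such that for each $i\ge0$ there is a constant $K_i$ for which
\begin{equation}\label{eq:reg}
\sup_{\cS^N}|\nabla^iH_0|_{op}\le K_iN^{1-i/2}
\end{equation}
with probability tending to one.
\end{definition}

Condition \eqref{eq:reg} says that all the $\mathcal G$-norms of $H_0$ are $O(N)$. The Gaussian noises of \cite{BGJ} satisfy it by \cite[Theorem 3.3 and Remark 3.4]{BGJflows}, and so does $H_0=0$.

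\subsection{Recovery from the volume measure below $(k-2)/2$}
\begin{theorem}\label{thm:main}
Let $k\ge3$ be an integer, let $\beta\in(0,\infty)$, and let $\frac{k-3}2<\alpha<\frac{k-2}2$. There is a regular isotropic noise, whose law depends on $k,\alpha,\beta$ but not on $v$, with the following property. If $X_0$ is uniform on $\cS^N$ and independent of $H_0$, then for all $\epsilon>0$ and $A>3$,
\[
\lim_{N\to\infty}\prob\Big(\min_{N^3\le t\le N^A}m(X_t)^k\ge1-\epsilon\Big)=1 .
\]
\end{theorem}

\subsection{Refutation below $(k-3)/2$}
The noise of Theorem~\ref{thm:main} does not work by filling in the well. As in \cite{BGJ}, the well is a consequence of isotropy.

\begin{proposition}\label{prop:well}
Let $k\ge 3$, $\beta\in(0,\infty)$ and $0<\alpha<\frac{k-2}2$. There is $r=r_N$ with $r^2\asymp N^{1-2\alpha/(k-2)}$ such that, for every regular isotropic noise, with probability tending to one,
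\[
\pi_\beta\big(r\le\sqrt N|m|\le2r\big)\le2e^{-r^2/8}\,\pi_\beta\big(\sqrt N|m|<r\big).
\]
\end{proposition}

\begin{theorem}\label{thm:ref}
Let $k\ge3$ be an integer, let $\beta\in(0,\infty)$, and let $H_0$ be any regular isotropic noise. Suppose that either
\begin{enumerate}
\item $X_0$ is uniform and independent of $H_0$, and $\alpha<\frac{k-3}2$; or
\item $X_0$ has law $\pi_{0,\beta}$ given $H_0$, and $\alpha<\frac{k-2}2$.
\end{enumerate}
Then for all sufficiently small $\sigma>0$,
\[
\lim_{N\to\infty}\prob\Big(\max_{t\le\exp(N^\sigma)}|m(X_t)|\ge2N^{-1/2+\sigma}\Big)=0 .
\]
\end{theorem}

Case (2) is essentially \cite[Theorem 2.10]{BGJ}, and it includes the uniform start with $H_0=0$. By case (1) and Theorem~\ref{thm:main}, the infimum of those $\alpha$ at which some regular isotropic noise allows polynomial time recovery from the volume measure is exactly $(k-3)/2$.

\subsection{Ideas of proofs}
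Near the equator the spike changes the energy by about $\nu=\beta\lambda N^{1-k/2}\ll1$. A thermal choice between two distant points is therefore biased toward $v$ by about $\nu$. In equilibrium such biases are forgotten. They can accumulate only if the choices are irreversible, and an irreversible choice consumes free energy. From the uniform measure, order $N$ units are available. This pays for nearly $N$ choices, whose sum is informative once $N\nu^2\gg1$, that is, once $\alpha>(k-3)/2$.

Our landscape is a gently sloping valley shaped like a binary tree of depth $o(N)$. The vertices are nearly orthogonal directions, and the two children of a vertex are antipodal. At each fork the particle picks a child, with a slight preference for the one closer to $v$. Its position in the tree records all its earlier choices. Far down the tree, the landscape applies a weak linear field along the sum of the directions chosen on the way there. This sum depends only on the vertex, so the landscape knows nothing about $v$. But at the vertex that the particle actually reaches, the sum is correlated with $v$. The field moves the particle toward the spike, and this strengthens the bias of the later choices. After boundedly many rounds the spike takes over.

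The landscape thus carries out the trajectory averaging of \cite{WDL,DS,Kho} on the particle's behalf. The idea of computing by diffusion along a tilted track is Bennett's \cite{Ben}. Chains of saddles have been used to slow down gradient descent \cite{Du}, and random choices along heteroclinic networks are studied in \cite{Bak}. The difficulty here is to make the valley smooth at the macroscopic scale while spending only a small power of $N$ in free energy per fork, in the presence of $N$ transverse modes.

Section~\ref{sec:con} gives the construction, Section~\ref{sec:stage} treats one fork, and Section~\ref{sec:rec} proves Theorem~\ref{thm:main}. In Section~\ref{sec:ref} a convexity argument shows that the count $N\nu^2$ cannot be improved.

\section{Preliminaries: stochastic calculus on the sphere}
We pass to the unit sphere by setting $x=X/\sqrt N$. For $w\in\R^N$ write $\hat w=\sqrt N(w,v)$, and put
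\[
u=\hat x,\qquad U(x)=-\beta H_0(\sqrt Nx),\qquad W(u)=\nu u^k,\qquad \nu=\beta N^{-\gamma},\qquad \gamma=\tfrac{k-2}2-\alpha .
\]
Extend $\Phi=U+W$ smoothly off the sphere. Until Section~\ref{sec:ref}, $\nabla$ and $\Delta$ are Euclidean. The dynamics is
\begin{equation}\label{eq:sde}
dx=\big(N^{-1}\nabla\Phi-\mu x\big)dt+\sqrt{2/N}\,(I-xx^T)\,dB,\qquad \mu=1-N^{-1}+N^{-1}(x,\nabla\Phi).
\end{equation}
A smooth observable $f$ has drift $Lf$ and quadratic variation rate at most $2|\nabla f|^2/N$. If $f$ is homogeneous of degree zero, this rate is exact and
\begin{equation}\label{eq:hom}
NLf=\Delta f+(\nabla\Phi,\nabla f).
\end{equation}

The letter $C$ denotes constants independent of $N$, and $N$ is always large. We write w.o.p.\ for ``with probability $1-O(N^{-D})$ for every $D$''.

\begin{lemma}\label{lem:drift}
Let $dY=F\,dt+dM$ with $M_0=0$ and $d\langle M\rangle=\Sigma\,dt$, run up to a stopping time bounded by $N^C$. Suppose that $|F|,\Sigma\le N^C$. The following hold w.o.p.\ up to that time.
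\begin{enumerate}
\item If $\Sigma\le\sigma^2$ and $T$ is given, then $\sup_{t\le T}|M_t|\le\sigma\sqrt T\log N$.
\item If $\Sigma\le\sigma^2$ and $F\le-(Y-\eta)$ whenever $Y>\eta$, then $Y_t\le\eta+e^{-t}(Y_0-\eta)^++\sigma\log N$.
\item If $Y_0\le\ell$, where $\ell\ge\log^2N$, and $F\le-\Sigma/4$ whenever $Y\in[\ell,2\ell]$, then $Y_t<2\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
Item (1) is the exponential martingale inequality. For (2), let $Z_t=\int_0^te^{s-t}dM_s$. Applying the same inequality on each unit interval and summing a geometric series gives $\sup|Z|\le\frac12\sigma\log N$ w.o.p. While $Y>\eta$, the process $G=Y-\eta-Z$ satisfies $G'\le-G$. Integrate this from the last time at which $Y\le\eta$, or from zero.

For (3), the process $e^{Y/2}$ has nonpositive drift while $Y\in[\ell,2\ell]$. So from $3\ell/2$, the probability of reaching $2\ell$ before $\ell$ is at most $e^{-\ell/4}$. The expected number of upcrossings of $[\ell,3\ell/2]$ is polynomial in $N$.
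\end{proof}

\section{Construction of the noise}\label{sec:con}
\subsection{Parameters}
Under the assumptions of Theorem~\ref{thm:main}, $0<\gamma<1/2$ and $\alpha>0$. Fix $\delta\in(0,1/100)$ with
\begin{equation}\label{eq:delta}
3\delta<\gamma<\tfrac12-8\delta,\qquad 10(k-1)\delta<\alpha,
\end{equation}
and put
\[
\kappa=100,\qquad q=1-1/\kappa,\qquad n=\lfloor N^{1-10\delta}\rfloor,\qquad \iota=\tfrac12-6\delta-\gamma>2\delta .
\]
For $p\ge0$ let $f(p)=(k-1)p$. For $p<0$ let $f(p)=0$ if $k$ is odd and $f(p)=p$ if $k$ is even. Define
\[
p_*=\frac{\gamma-3\delta}{k-1},\qquad p_1=-\delta,\qquad p_{\ell+1}=\min\{\iota+f(p_\ell),\,p_*\},
\]
up to the first index $J\ge2$ with $p_J=p_*$. This index is finite because $f(p)\ge p$, and $p_\ell>0$ for $\ell\ge2$. Finally, set
\[
p_{J+1}=\iota+f(p_J)=\tfrac12-9\delta,\qquad t_{\ell+1}=N^{-\delta+p_{\ell+1}-\iota-f(p_\ell)}\le N^{-\delta}\quad(1\le\ell\le J).
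\]
Let $h_j=2N^{1-\delta}$ if $j$ is a positive multiple of $n$, and $h_j=N^{8\delta}$ otherwise. Let $D_j=3(h_1+\dots+h_j)$. Then $D_j=o(N)$ for $j\le(J+1)n$.

We also fix the following smooth functions. The first two take values in $[0,1]$.
\begin{itemize}
\item $\zeta$ vanishes on $(-\infty,1/4]$ and equals $1$ on $[1/2,\infty)$.
\item $\chi$ is even, equals $1$ on $[0,0.7]$, and is nonincreasing on $[0,\pi/2]$, where it satisfies $\chi(\theta)+\chi(\pi/2-\theta)=1$.
\item $g$ is even, vanishes on $[0,0.4]$, equals $1$ on $[0.5,\infty)$, and increases in between. It satisfies $|g'|+|g''|\le Cg^{1-\delta}$, as does the standard cutoff built from $e^{-1/t}$.
\item $V=(\log N)V_1-N^{4\delta}V_2$, with $V_1$ and $V_2$ even. Here $0\le V_1\le1$ is supported in $\{0.1\le|\theta|\le0.2\}$ and equals $1$ on some interval. The function $V_2$ vanishes on $[0,0.2]$, is nondecreasing on $[0,\infty)$, and has slope $1$ on $[0.25,\infty)$.
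\item $\Psi(b)=\kappa b^2/2$ for $b\ge1/4$, and $\Psi'\ge1$ for $b\le1/4$.
\end{itemize}

\subsection{The tree and the landscape}
Take the rooted binary tree of depth $(J+1)n$. Denote the root by $o$, the parent of $\omega$ by $\omega'$, and its children by $\omega+$ and $\omega-$. Let $z_o$ be a uniform unit vector. Proceed in breadth-first order, and consider a vertex $\omega$ at depth $j$. Let $z_0,\dots,z_j$ be the vectors on the path from $o$ to $\omega$. Given all previous choices, draw $e_\omega$ uniformly among the unit vectors orthogonal to $z_0,\dots,z_j$. If $\omega$ is not a leaf, put $z_{\omega\pm}=\pm e_\omega$.

Let $I_\ell=\{\ell n+3,\dots,(\ell+1)n-2\}$. The field at $\omega$ is $y_\omega=y^{(\lfloor j/n\rfloor)}$, where
\begin{equation}\label{eq:field}
y^{(0)}=0,\qquad y^{(1)}=N^{-\delta}z_0,\qquad y^{(\ell+1)}=\frac{t_{\ell+1}}{\sqrt n}\sum_{i\in I_\ell}z_i\quad(1\le\ell\le J).
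\end{equation}
We set $z_{o'}=y_{o'}=0$. The vectors $y_\omega$ and $y_{\omega'}$ have norm at most $N^{-\delta}$ and are orthogonal to $z_{\omega'},z_\omega,e_\omega$. Also $N|y_\omega-y_{\omega'}|\le h_j$.

The local coordinates at $\omega$ are
\[
a=(x,z_{\omega'}),\qquad b=(x,z_\omega),\qquad c=(x,e_\omega),\qquad \varrho^2=a^2+b^2+c^2,
\]
together with, for $b>0$, the angles
\[
\varphi=\arctan(a/b),\qquad\theta=\arctan(c/b).
\]
The particle will arrive along the arc $\theta=0$, with $\varphi$ decreasing. It will leave along the arc $\varphi=0$, with $|\theta|$ increasing. Put
\[
S(\theta)=h_j+\big(\tfrac{\kappa N}2-h_j\big)g(\theta),\qquad \Lambda=\tfrac{\kappa N}2c^2+h_j+N(x,y_\omega-y_{\omega'}),
\]
and note that $\Lambda\ge0$ on the sphere. Define
\begin{align*}
Q_\omega&=\tfrac{\kappa N}2\varrho^2+D_j+N(x,y_\omega)-S(\theta)a^2-V(\theta)-g(\varphi)\Lambda,\\
\chi_\omega&=\zeta(b)\chi(\varphi)\chi(\theta).
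\end{align*}
By considering the cases $g\ge1/N$ and $g<1/N$, one sees that
\begin{equation}\label{eq:S}
|S'|+|S''|\le CN^\delta S .
\end{equation}

Let $\mathcal O$ be the event that $z_o$ and the vectors $e_\omega$ have pairwise inner products of size at most $1/100$. There are $e^{o(N)}$ pairs, and each vector is conditionally uniform in a subspace of dimension at least $N/2$. Hence $\prob(\mathcal O)\ge1-e^{-N/C}$. Put $U=0$ off $\mathcal O$, and on $\mathcal O$ put
\begin{equation}\label{eq:U}
U=N\Psi((x,z_o))+\sum_\omega\chi_\omega\cdot\big(Q_\omega-N\Psi((x,z_o))\big).
\end{equation}
The noise is $H_0(X)=-\beta^{-1}(U-\E U)(X/\sqrt N)$. The function $\E U$ is a constant of size $O(N)$, and it does not affect the dynamics.

\begin{lemma}\label{lem:reg}
$H_0$ is a regular isotropic noise.
\end{lemma}

\begin{proof}
The law of the tree vectors is $O(N)$-invariant, and the construction is equivariant. Each term of $U/N$ is a smooth function of at most six linear forms of norm at most one. On the unit ball its derivatives of each order are bounded, uniformly in $N$ and $\omega$.

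Suppose that $M$ of the vectors $z_\omega$ have overlap at least $1/4$ with a unit vector. Taking the squared norm of their sum gives $M^2/16\le M+M^2/100$ on $\mathcal O$, so $M\le20$. Thus every point lies in the support of at most $20$ terms of the sum. All Euclidean derivatives of $U/N$ on the sphere are therefore bounded in operator norm, uniformly in $N$, and hence so are the covariant ones. Rescaling gives \eqref{eq:reg}.
\end{proof}

\subsection{The landscape near a vertex}
Inside the set $\{b>0,\ |\varrho^2-q|\le2\cdot10^{-3}\}$ define
\[
\Omega_1=\{0\le\varphi\le1,\ |\theta|\le0.1\},\qquad \Omega_2=\{|\varphi|\le0.1,\ |\theta|\le0.6\}.
\]
For the root we use only $\Omega_2$.

\begin{lemma}\label{lem:local}
On the event $\mathcal O$ we have $U=\frac{\kappa N}2\varrho^2+D_j+N(x,y_\omega)-\Upsilon$ in these regions, where
\begin{equation}\label{eq:Ups}
\Upsilon=\begin{cases}
g(\varphi)\Lambda+\chi(\varphi)h_ja^2+(1-\chi(\varphi))\big(2h_j+V(\tfrac\pi2-\varphi)\big)&\text{in }\Omega_1,\\
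S(\theta)a^2+V(\theta)&\text{in }\Omega_2 .
\end{cases}
\end{equation}
\end{lemma}

\begin{proof}
The component of $x$ orthogonal to $z_{\omega'},z_\omega,e_\omega$ has norm at most $0.11$. So every vertex vector other than $\pm z_{\omega'},\pm z_\omega,\pm e_\omega$ has overlap at most $0.14$ with $x$, and its cutoff vanishes. The cutoffs of $-z_{\omega'}$ and $-z_\omega$ vanish too.

In $\Omega_2$ we have $\chi_\omega=1$. The parent has overlap $a<1/4$. A child with positive overlap has incoming angle $\pi/2-|\theta|>\pi/2-0.7$, so its cutoff vanishes. Hence $U=Q_\omega$.

In $\Omega_1$ the children have overlap less than $1/4$, while $b>1/2$ and $\chi_\omega=\chi(\varphi)$. The outgoing angle of the parent has absolute value $\pi/2-\varphi$, so $\chi_{\omega'}=0$ if $\varphi\le0.7$. If $\varphi\ge0.7$, then $a>0.6$, and the incoming angle of the parent has size less than $0.2$. In that case $\chi_{\omega'}=1-\chi(\varphi)$. Since $\pi/2-\varphi>0.5$, we also have
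\[
Q_{\omega'}=\tfrac{\kappa N}2(a^2+b^2)+D_{j-1}+N(x,y_{\omega'})-V(\tfrac\pi2-\varphi)=Q_\omega-\big(2h_j-h_ja^2+V(\tfrac\pi2-\varphi)\big).
\]
Substituting into \eqref{eq:U} gives \eqref{eq:Ups}.
\end{proof}

\section{The passage through one vertex}\label{sec:stage}
We analyze an auxiliary process, which solves \eqref{eq:sde} with the local formulas of Lemma~\ref{lem:local} in place of $U$. It moves in stages along a path $\omega_0=o,\omega_1,\dots$ in the tree. Write $z_j,e_j,y_j$ for the vectors at $\omega_j$. Stage $j$ has three phases.
\begin{itemize}
\item The \emph{approach} takes place in $\Omega_1$. It begins at $\varphi=\pi/2-0.6$ and ends when $h_ja^2=N^{2\delta}$. Stage $0$ has no approach.
\item The \emph{choice} takes place in $\Omega_2$ and ends when $|\theta|=0.3$.
\item The \emph{departure} takes place in $\Omega_2$ and ends when $|\theta|=0.6$.
\end{itemize}
At the end of the stage put $s_j=\sgn\theta$, and let $\omega_{j+1}$ be the corresponding child. Then $z_{j+1}=s_je_j$, and the new incoming angle is $\pi/2-0.6$.

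Let $\cF_j$ be generated by $z_0,\dots,z_j$ and the auxiliary process up to the start of stage $j$. The vector $e_j$ has not yet been used at that time. So, given $\cF_j$, it is uniform among the unit vectors orthogonal to $z_0,\dots,z_j$.

We call the start of stage $j$ \emph{admissible at level $R$} if
\begin{gather}
|\varrho^2-q|\le10^{-3},\qquad|c|\le N^{-1/3},\qquad|u|\le R,\qquad|\hat z_{j-1}|,|\hat z_j|,|\hat e_j|\le\log N,\label{eq:adm1}\\
R\ge\log^2N+|\hat y_{j-1}|+|\hat y_j|,\qquad \Gamma:=\nu R^{k-1}\le N^{-2\delta}.\label{eq:adm2}
\end{gather}
In particular $R\le CN^{1/4}$. The stage \emph{fails} if the process leaves the region of its current phase, if the stage lasts for time $N^5$, or if one of the bounds
\begin{equation}\label{eq:boot}
|u|\le2R,\qquad |\theta|\le N^{-\delta}\text{ during the approach},\qquad E:=\frac{S(\theta)a^2}{\varrho^2}\le4N^{2\delta}\text{ afterwards}
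\end{equation}
is violated. On failure we stop the process and put $s_j=0$. On $\mathcal O$, the auxiliary process follows the true dynamics up to the first failure, by Lemma~\ref{lem:local} and pathwise uniqueness.

Let $\mathsf m$ be the symmetric probability measure on $[-0.3,0.3]$ with density proportional to $e^V$. Let $Z$ denote a standard Gaussian variable.

\begin{proposition}\label{prop:stage}
Condition on $\cF_j$ and $e_j$, and suppose that the start of stage $j$ is admissible at level $R$.
\begin{enumerate}
\item The expected duration of the stage is $O(N^2)$. With probability $1-O(N^{-3})$ the stage does not fail, and it ends with $|b^2+c^2-q|\le10^{-4}$ and $|u|\le R$.
\item If $j$ is not a multiple of $n$, then
\begin{equation}\label{eq:bias}
\E s_j=\int\sgn(\theta)\,\overline W(\theta)\,\mathsf m(d\theta)+O(\Gamma N^{-2\delta}\log^2N),
\end{equation}
where
\[
\overline W(\theta)=\E_ZW\big(M(\theta)+Z/\sqrt\kappa\big),\qquad M(\theta)=\hat y_j/\kappa+\sqrt q\,(\hat z_j\cos\theta+\hat e_j\sin\theta).
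\]
\end{enumerate}
\end{proposition}

\begin{proof}
All estimates are made up to the failure time. Thus \eqref{eq:boot} is available, and $|W'(u)|\le C\Gamma$.

\smallskip\noindent\emph{Step 1: the fast variables.}
Let $y=y_j-g(\varphi)(y_j-y_{j-1})$ be the field currently felt. Let $\Upsilon_2$ be the part of \eqref{eq:Ups} that is homogeneous of degree two. It equals $g(\varphi)\frac{\kappa N}2c^2+\chi(\varphi)h_ja^2$ in $\Omega_1$ and $S(\theta)a^2$ in $\Omega_2$. By \eqref{eq:sde} and Euler's identity,
\begin{gather}
\mu=\kappa+\kappa(\varrho^2-q)+O(\mathsf e),\qquad L\varrho^2=-2\kappa\varrho^2(\varrho^2-q)+O(\mathsf e),\label{eq:rad}\\
Lu=\hat y+W'(u)-\mu u+N^{-1}\big(\hat z_{j-1}\partial_aU+\hat z_j\partial_bU+\hat e_j\partial_cU\big),\label{eq:Lu}
\end{gather}
where
\[
\mathsf e=|(x,y)|+N^{-1}\big(\Upsilon_2+|W'(u)|(|u|+\log N)+1\big).
\]
By \eqref{eq:boot}, $\mathsf e\le|(x,y)|+C(N^{-2\delta}+h_j/N)\le CN^{-\delta}$. In particular $\mu\ge50$. The last term of \eqref{eq:Lu} is $O(\log N)$, so $\sgn(u)Lu\le2R-50|u|$. Measure time from the start of the stage. Lemma~\ref{lem:drift}(2) gives, w.o.p.,
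\begin{equation}\label{eq:relax}
|\varrho^2-q|\le10^{-3}e^{-t}+CN^{-\delta},\qquad|u|\le Re^{-t}+R/10 .
\end{equation}

Suppose now that $j$ is not a multiple of $n$. Then $y=y_j$, $h_j=N^{8\delta}$, and
\[
L(x,y)=|y|^2+N^{-1}W'(u)\hat y-\mu(x,y).
\]
Hence $|(x,y)|\le CN^{-2\delta}$ for $t\ge\log^2N$, w.o.p. Inserting this in \eqref{eq:rad} and applying the lemma once more gives, w.o.p.,
\begin{equation}\label{eq:fine}
|\varrho^2-q|+|\mu-\kappa|\le CN^{-2\delta}\qquad\text{for }t\ge2\log^2N .
\end{equation}

\smallskip\noindent\emph{Step 2: the approach.}
Let $\partial_\varphi=b\partial_a-a\partial_b$ and $\partial_\theta=b\partial_c-c\partial_b$ be the generators of rotations in the two coordinate planes. Both angles are harmonic, so \eqref{eq:hom} gives
\begin{equation}\label{eq:angles}
NL\varphi=\frac{\partial_\varphi(W-\Upsilon)}{a^2+b^2},\qquad NL\theta=\frac{\partial_\theta(W-\Upsilon)}{b^2+c^2}.
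\end{equation}
Their quadratic variation rates are $O(1/N)$. The terms involving $W$ are $O(|W'(u)|\log N)=o(1)$. In $\Omega_1$,
\begin{equation}\label{eq:push}
\partial_\varphi\Upsilon=g'\Lambda-\chi'\cdot\big(2h_j-h_ja^2+V(\tfrac\pi2-\varphi)\big)-(1-\chi)V'(\tfrac\pi2-\varphi)+2\chi h_jab ,
\end{equation}
with $g$ and $\chi$ evaluated at $\varphi$. All four terms are nonnegative. During the approach $2h_jab\ge N^\delta\sqrt{h_j}\ge N^{5\delta}$, so the last two sum to at least $N^{4\delta}$. By Lemma~\ref{lem:drift}(1), w.o.p.\ $\varphi$ stays below $1$ and the approach lasts at most $CN^{1-4\delta}$. It takes at least time $\sqrt N$ w.o.p., because $|L\varphi|\le CN^{4\delta-1}$ for $\varphi\in[0.9,1]$.

Regard $\Upsilon$ in $\Omega_1$ as a function of $\varphi$, $c^2$, $a^2$ and $(x,y_j-y_{j-1})$. It is nondecreasing in the first two variables, and $\partial_\theta$ annihilates the last two. Both $\partial_\theta\varphi=ac/(a^2+b^2)$ and $\partial_\theta c^2=2bc$ have the sign of $\theta$. Therefore $\sgn(\theta)\,\partial_\theta\Upsilon\ge0$ and $\sgn(\theta)L\theta\le1/N$. By Lemma~\ref{lem:drift}(1), w.o.p.\ $|\theta|\le CN^{-2\delta}\log N$ throughout the approach.

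\smallskip\noindent\emph{Step 3: the incoming coordinate stays small.}
The function $E$ is homogeneous of degree zero, and $E\le2N^{2\delta}$ when the choice begins. In $\Omega_2$ we have $\Upsilon=\varrho^2E+V(\theta)$ and $(\nabla\varrho^2,\nabla E)=0$. So \eqref{eq:hom} and \eqref{eq:S} give
\[
NLE\le CN^\delta S-\varrho^2|\nabla E|^2+CN^{4\delta}|\nabla E| .
\]
When $E\ge2N^{2\delta}$, we have
\[
|\nabla E|^2\ge|\partial_aE|^2\ge S^2a^2\ge SN^{2\delta}\ge N^{10\delta},
\]
and hence $NLE\le-\frac12|\nabla E|^2$. By Lemma~\ref{lem:drift}(3), $E<4N^{2\delta}$ w.o.p. In particular $|a|\le2N^{-3\delta}$.

\smallskip\noindent\emph{Step 4: the end of the stage.}
During the choice $S$ is constant. So for a function $\phi$ of $\theta$,
\begin{equation}\label{eq:1d}
N(b^2+c^2)L\phi=\phi''+(\partial_\theta W-V')\phi' .
\end{equation}
Take $\phi$ even, with $\phi(0)=0$ and $\phi'(\theta)=\int_0^\theta e^{V(\theta)-V(s)+\theta-s}ds$ for $\theta\ge0$. Then $0\le\phi\le CN$, and the right side of \eqref{eq:1d} is at least $1$. Hence the choice has expected duration $O(N^2)$.

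For $0.25\le|\theta|\le0.6$ we have $-\sgn(\theta)V'=N^{4\delta}$, while $|S'|a^2\le CN^{3\delta}$ by \eqref{eq:S} and \eqref{eq:boot}. By \eqref{eq:angles} and Lemma~\ref{lem:drift}(1), w.o.p.\ the departure preserves the sign of $\theta$ and takes between $\sqrt N$ and $CN^{1-4\delta}$ units of time. Together with \eqref{eq:relax}, Steps 2 and 3, and Markov's inequality for the duration, this proves (1).

\smallskip\noindent\emph{Step 5: the bias.}
We average out $u$ by the perturbed test function method \cite{PSV}. Stop the process also if \eqref{eq:fine} is violated, or if the approach ends before time $\sqrt N$; w.o.p.\ neither happens. During the choice we then have $(b,c)=\sqrt q(\cos\theta,\sin\theta)+O(N^{-2\delta})$, and so
\begin{gather*}
Lu=-\kappa(u-M(\theta))+O(RN^{-2\delta}),\\
\partial_\theta W=W'(u)(b\hat e_j-c\hat z_j)=W'(u)M'(\theta)+O(\Gamma N^{-2\delta}\log N).
\end{gather*}
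The quadratic variation rate of $u$ is $2+O(N^{-1/2})$, and its covariation rate with $\theta$ is $O(N^{-1}\log N)$. Also $|L\theta|\le CN^{4\delta-1}$.

Expanding in Hermite polynomials of $\sqrt\kappa(u-M)$, we find a polynomial $P(u,M)$ of total degree at most $k-1$ such that
\[
\big(\partial_u^2-\kappa(u-M)\partial_u\big)P=ku^{k-1}-k\,\E_Z(M+Z/\sqrt\kappa)^{k-1}.
\]
The preceding estimates give
\begin{equation}\label{eq:corr}
\nu M'(\theta)\,L\big[P(u,M(\theta))\big]=\partial_\theta W-\overline W'(\theta)+O(\Gamma N^{-2\delta}\log N).
\end{equation}
Put $\eta=\Gamma N^{-2\delta}\log^2N$. Let $\phi_+$ and $\phi_-$ increase from $-1$ at $-0.3$ to $1$ at $0.3$, with
\[
\phi_\pm'(\theta)\propto\exp\big(V(\theta)-\overline W(\theta)\pm\eta\theta\big).
\]
The first two derivatives of $\overline W$ are $O(\Gamma\log N)$. Hence $\phi'_\pm\le C$ everywhere, $\phi'_\pm\le C/N$ on $[-0.1,0.1]$, and $|\phi_\pm''|+|\phi_\pm'''|\le CN^{8\delta}\phi'_\pm$. Define
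\[
F_\pm=\phi_\pm(\theta)-\frac\nu{Nq}\,\phi'_\pm(\theta)M'(\theta)P(u,M(\theta)).
\]
We apply \eqref{eq:1d} to the first term and \eqref{eq:corr} to the second. The terms in which a derivative falls on $\phi'_\pm M'$ are $O(\phi'_\pm\Gamma N^{13\delta-2})$. We obtain
\[
LF_\pm=\frac{\phi'_\pm(\theta)}{N(b^2+c^2)}\big(\pm\eta+O(\Gamma N^{-2\delta}\log N)\big).
\]
So $F_+$ is a bounded submartingale during the choice, and $F_-$ is a bounded supermartingale.

Now $|F_\pm-\phi_\pm|\le C/N$, the choice begins with $|\theta|\le0.1$, and $1/N\le\eta$. Optional stopping and part (1) give
\[
\phi_+(0)-C\eta\le\E s_j\le\phi_-(0)+C\eta .
\]
Finally, $\mathsf m$ is symmetric and $\overline W-\overline W(0)=O(\Gamma\log N)$. Therefore
\[
\phi_\pm(0)=-\frac{\int\sgn(\theta)e^{-\overline W\pm\eta\theta}\,d\mathsf m}{\int e^{-\overline W\pm\eta\theta}\,d\mathsf m}=\int\sgn(\theta)\overline W\,d\mathsf m+O(\eta+\Gamma^2\log^2N).
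\]
Since $\Gamma\le N^{-2\delta}$, this proves \eqref{eq:bias}.
\end{proof}

\section{Recovery from the volume measure}\label{sec:rec}
We now prove Theorem~\ref{thm:main}. Write $A\approx B$ if $A/B$ lies between two fixed powers of $\log N$. With probability tending to one, $1/\log N\le|\hat z_0|\le\log N$ and $|\hat e_0|\le\log N$, and we assume this. If $k$ is even, the dynamics is unchanged by $v\mapsto-v$, so we also assume $\hat z_0>0$ in that case.

\subsection{Reaching the root}
Use the coordinates $b,c$ of the root. Suppose that $|c|\le0.01$ and that all vertex vectors of depth at least two have overlap less than $1/4$ with $x$. Then, on $\mathcal O$,
\[
U=N\Psi(b)+\tfrac{\kappa N}2\zeta(b)c^2 .
\]
Before stage $0$, let the auxiliary process start from $x_0$ and follow this potential for a constant time $T_0$. As long as $|u|\le\log^2N$, equation \eqref{eq:sde} gives
\begin{gather*}
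Lb=\Psi'(b)(1-b^2)-b+O(c^2)+o(1),\\
|Lc|\le C|c|+N^{-1},\qquad |Lu|\le C|u|+C\log N .
\end{gather*}
Initially $|b|,|c|\le N^{-1/2}\log N$ and $|u|\le\log N$, w.o.p. By Gronwall's inequality and Lemma~\ref{lem:drift}(1), w.o.p.\ $|c|\le N^{-1/3}$ and $|u|\le C\log N$ on $[0,T_0]$. Moreover $b$ stays within $o(1)$ of the solution of $\dot b=\Psi'(b)(1-b^2)-b$ started at $0$. This solution increases to $\sqrt q$. For a suitable $T_0$, the start of stage $0$ is therefore admissible at level $R_0=\log^2N$.

A vertex vector $z$ of depth at least two is orthogonal to $z_0$ and $e_0$, so $|L(x,z)|\le C|(x,z)|+N^{-1/2}$. The initial value and the martingale part of $(x,z)$ exceed any fixed positive constant only with probability $e^{-N/C}$. By Gronwall's inequality and a union bound over the $e^{o(N)}$ vertices, all these overlaps stay below $1/4$ w.o.p. So the auxiliary process and the true one agree on $[0,T_0]$, w.o.p.

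\subsection{Amplification}
Round $\ell$ consists of the stages $\ell n\le j<(\ell+1)n$.

\begin{proposition}\label{prop:rounds}
With probability tending to one, rounds $0,\dots,J$ are completed without failure before time $N^3/2$, and
\begin{equation}\label{eq:ind}
|\hat y^{(\ell)}|\approx N^{p_\ell}\qquad(1\le\ell\le J+1).
\end{equation}
Moreover $\hat y^{(\ell)}>0$, except possibly when $\ell=1$ and $k$ is odd.
\end{proposition}

\begin{proof}
We argue by induction on $\ell$. The claims about $y^{(1)}$ hold by assumption. Suppose that they hold up to index $\ell\le J$, and stop the process at the start of any round at which they do not. In round $\ell\ge1$ we use the level
\[
R_\ell=N^{\max(p_\ell,0)}\log^{C_\ell}N,
\]
where $C_\ell$ is so large that $R_\ell\ge R_{\ell-1}$ and the first condition in \eqref{eq:adm2} holds. The second holds because $p_\ell\le p_*$.

Each new vector $e_j$ is conditionally uniform in a subspace of dimension $N-o(N)$. So w.o.p.\ $|c|\le N^{-1/3}$ and $|\hat e_j|\le\log N$ at the start of stage $j$; we count the complementary event as a failure. By Proposition~\ref{prop:stage}(1), admissibility passes from each stage to the next with probability $1-O(N^{-3})$. This applies to round $0$ as well. There are $O(n)$ stages, and their total expected duration is $O(nN^2)=o(N^3)$. It remains to estimate $\hat y^{(\ell+1)}$.

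Let $i\in I_\ell$, and write $\hat y=\hat y^{(\ell)}$ and $\Gamma=\nu R_\ell^{k-1}$. Set $\hat z_i=0$ if a failure occurs before stage $i-1$ is completed. Suppose that none has occurred before stage $i-2$. The formula \eqref{eq:bias} applies to both stage $i-2$ and stage $i-1$. Since $\hat z_i=s_{i-1}\hat e_{i-1}$, it gives
\begin{equation}\label{eq:two}
\E[\hat z_i\mid\cF_{i-2}]=\E\Big[\hat e_{i-1}\int\sgn(\theta)\overline W(\theta)\,\mathsf m(d\theta)\Bigm|\cF_{i-2}\Big]+O(\Gamma N^{-2\delta}\log^3N),
\end{equation}
where $\overline W$ is that of stage $i-1$. The expression in brackets is $\nu$ times a polynomial in $\hat y,\hat z_{i-1},\hat e_{i-1}$ with bounded coefficients. By the symmetry of $\mathsf m$, its degree in $\hat y$ is at most $k-1$.

The projection of $v$ onto the orthogonal complement of $z_0,\dots,z_j$ has squared norm $1-O(nN^{-1}\log^2N)$. So, given $\cF_j$, the variable $\hat e_j$ is symmetric, and each of its fixed moments is within $O(N^{-9\delta})$ of the standard Gaussian one. The same then holds for the even moments of $\hat z_{i-1}=s_{i-2}\hat e_{i-2}$ given $\cF_{i-2}$. Its odd moments are $O(\Gamma\log^CN)$ by \eqref{eq:bias}.

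In \eqref{eq:two} we may therefore replace $\hat z_{i-1}$ and $\hat e_{i-1}$ by independent standard Gaussians, at a cost of $O(\Gamma N^{-2\delta}\log^CN)$. We then integrate by parts in $\hat e_{i-1}$ and use $q+1/\kappa=1$. This yields
\begin{equation}\label{eq:mean}
\E[\hat z_i\mid\cF_{i-2}]=\nu k\sqrt q\,\Big(\int|\sin\theta|\,\mathsf m(d\theta)\Big)\,\E_Z\big(\hat y/\kappa+Z\big)^{k-1}+O(\Gamma N^{-2\delta}\log^CN).
\end{equation}

The integral is bounded away from zero. The Gaussian moment is of order $1+\hat y^{k-1}$ for odd $k$, and of order $\hat y+\hat y^{k-1}$ for even $k$. So the main term of \eqref{eq:mean} is positive and $\approx\nu N^{f(p_\ell)}$. It is at least $\Gamma N^{-\delta}\log^{-C}N$, and thus dominates the error.

Split $I_\ell$ into even and odd indices and apply Azuma's inequality to each part. W.o.p., the sum $\sum_{i\in I_\ell}\hat z_i$ is within $C\sqrt n\log^2N$ of the sum of the conditional means. This fluctuation is negligible, because
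\[
\sqrt n\,\nu N^{f(p_\ell)}\ge N^{1/2-6\delta-\gamma}/C\ge N^{2\delta}/C .
\]
This is the step that requires $\alpha>(k-3)/2$. By \eqref{eq:field}, if round $\ell$ has no failure, then
\[
\hat y^{(\ell+1)}\approx t_{\ell+1}\sqrt n\,\nu N^{f(p_\ell)}\approx N^{p_{\ell+1}} .\qedhere
\]
\end{proof}

\subsection{Leaving the equator}
Define $m_*>0$ by $k\beta\lambda m_*^{k-1}=\log N$, and put $u_*=\sqrt Nm_*$. Then $W'(u_*)=\sqrt N\log N$. By \eqref{eq:delta} and \eqref{eq:ind},
\begin{equation}\label{eq:ustar}
3R_J<u_*\le N^{1/2-10\delta}\ll\hat y^{(J+1)} .
\end{equation}
We claim that w.o.p.\ $u$ reaches $u_*$ during the approach to the leaf, in stage $j=(J+1)n$.

Until $\varphi$ first equals $0.5$, the field felt is $y^{(J)}$. So Steps 1 and 2 in the proof of Proposition~\ref{prop:stage} apply up to that moment with $R=R_J$. It arrives within time $CN^{1-4\delta}$, with $|u|\le2R$ and $|\theta|\le N^{-\delta}$.

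From then on, stop if the process leaves $\Omega_1$, if $|\theta|$ reaches $2N^{-\delta}$, or if $u$ leaves $(-3R,u_*)$. Before stopping, $-1\le W'(u)\le\sqrt N\log N$. Hence \eqref{eq:rad} still holds with $\mathsf e=O(N^{-\delta})$, and $\varrho^2$ obeys \eqref{eq:relax}. The field felt is a convex combination of $y^{(J)}$ and $y^{(J+1)}$, so $\hat y\ge0$. By \eqref{eq:Lu} and Lemma~\ref{lem:drift}(2) applied to $-u$, w.o.p.\ $u$ does not reach $-3R$.

The spike now contributes $O(N^{-1/2}\log^2N)$ to $L\varphi$ and $L\theta$. Since $h_j=2N^{1-\delta}$, equation \eqref{eq:push} gives $L\varphi\le-N^{-\delta}/C$ on $[0.1,0.7]$, and $|L\varphi|\le CN^{-\delta}$ on $[0.1,0.3]$. Thus, unless $u$ reaches $u_*$ first, w.o.p.\ $\varphi$ reaches $0.2$ within time $CN^\delta$ and then stays in $[0.1,0.3]$ for one unit of time. Over this period $|\theta|$ increases by at most $CN^{\delta-1/2}\log^2N$. During the final unit of time the field is $y^{(J+1)}$. So \eqref{eq:Lu} and \eqref{eq:ustar} give
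\[
Lu\ge\hat y^{(J+1)}-Cu_*\ge\tfrac12\hat y^{(J+1)}\gg u_* .
\]
By Lemma~\ref{lem:drift}(1), $u$ reaches $u_*$, which proves the claim.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The noise is regular and isotropic by Lemma~\ref{lem:reg}. We have shown that, with probability tending to one, the true dynamics reaches $m=m_*$ before time $N^3-2$. We conclude as in \cite[Section 4]{BGJ}. Fix $\epsilon\in(0,1/2)$. By the gradient bound in Lemma~\ref{lem:reg},
\[
Lm\ge k\beta\lambda m^{k-1}(1-m^2)-C\ge1\qquad\text{when }m_*/2\le m\le1-\epsilon/4 .
\]
The quadratic variation rate of $m$ is at most $2/N$, and $m_*\gg N^{-1/2}\log N$. By Lemma~\ref{lem:drift}(1), w.o.p.\ $m$ goes from $m_*$ to $1-\epsilon/2$ within two units of time. By Lemma~\ref{lem:drift}(2) applied to $1-m$, it then stays above $1-\epsilon$ until time $N^A$. Since $\epsilon$ is arbitrary, the theorem follows.
\end{proof}

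\section{Free energy wells and obstructions to recovery}\label{sec:ref}
In this section $H_0$ is an arbitrary regular isotropic noise, and $\nabla$ is the gradient on the unit sphere. Let $\pi\propto e^U$ be the Gibbs measure of the noise. Under the uniform measure, the set $\{|u|\ge r\}$ has probability at most $2e^{-r^2/2}$.

\begin{proof}[Proof of Proposition~\ref{prop:well}]
Define $r$ by $\nu(2r)^k=r^2/16$. By isotropy, $\E\pi$ is the uniform measure. By Markov's inequality, $\pi(|u|\ge r)\le e^{-r^2/4}$ with probability tending to one. It remains to note that $|W|\le r^2/16$ on $\{|u|\le2r\}$.
\end{proof}

The next lemma compares two reversible diffusions at an exponential time of arbitrary mean. Entropy comparisons between diffusions with different coefficients appear in \cite{BRS}. The use of the convexity of power functions to absorb a mismatch of coefficients is in the spirit of \cite{CD}.

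\begin{lemma}\label{lem:comp}
Let $U$ and $\widetilde W$ be smooth, with $|\widetilde W|\le\eta\le1/4$. Let $\mu_0=f_0\pi$ be a probability measure, with $f_0$ smooth and $0<f_0\le e^B$. Run \eqref{eq:sde} from $\mu_0$ with the potentials $U$ and $U+\widetilde W$. Let $P$ and $\widetilde P$ be the respective laws at an independent exponential time of mean $T$. Then for every $T>0$ and every Borel set $G$,
\[
\widetilde P(G)\le3e^{\eta^2B}P(G)^{1/3}.
\]
\end{lemma}

\begin{proof}
Put $w=e^{\widetilde W}$, and write $P=f\pi$ and $\widetilde P=\tilde fw\pi$. By reversibility, $f$ and $\tilde f$ solve resolvent equations. That is, for all smooth $\psi$,
\begin{align*}
\int\big(f\psi+\tfrac TN(\nabla f,\nabla\psi)\big)\,d\pi&=\int\psi\,d\mu_0,\\
\int w\big(\tilde f\psi+\tfrac TN(\nabla\tilde f,\nabla\psi)\big)\,d\pi&=\int\psi\,d\mu_0 .
\end{align*}
Both functions are smooth and positive, and $\tilde f\le\sup f_0/w\le e^{B+1}$.

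Let $p=2+\eta^2$ and $F=\tilde f^p/f$. Take $\psi=-F/f$ in the first equation and $\psi=pF/\tilde f$ in the second, and add them. The gradient terms are $T/N$ times the integral of
\[
F\Big(wp(p-1)|\nabla\log\tilde f|^2-p(1+w)(\nabla\log\tilde f,\nabla\log f)+2|\nabla\log f|^2\Big).
\]
This quadratic form is nonnegative, because
\[
\frac{(1+w)^2}{4w}=\cosh^2(\widetilde W/2)\le1+\frac{\eta^2}3\le\frac{2(p-1)}p .
\]
Since $pw-1\ge1/2$, we obtain
\[
\frac12\int F\,d\pi\le\int\tilde f^{\,p-2}\Big(p\,\frac{\tilde f}f-\frac{\tilde f^2}{f^2}\Big)d\mu_0\le\frac{p^2}4e^{\eta^2(B+1)}\le2e^{\eta^2B}.
\]
The inequalities of H\"older and Jensen give
\[
\int_G\tilde f\,d\pi\le\Big(\int F\,d\pi\Big)^{1/p}\Big(\int_Gf^{1/(p-1)}d\pi\Big)^{(p-1)/p}\le\big(4e^{\eta^2B}P(G)\big)^{1/p}.
\]
The claim follows from $w\le e^{1/4}$ and $2\le p\le3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ref}]
Let $\mathcal R$ be the event that \eqref{eq:reg} holds for $i=0,1$. Put $r=N^\sigma$ and $T=\exp(N^\sigma)$. Let $\widetilde W=W(u)\psi(u/r)$, where $\psi$ is a smooth cutoff with values in $[0,1]$, equal to $1$ on $[-2,2]$ and supported in $[-3,3]$. Then $|\widetilde W|\le\eta:=\nu(3r)^k$. The dynamics with potential $U+\widetilde W$ agrees with the true one up to the first time $\tau$ at which $|u|\ge2r$.

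In case (1) we have $\gamma>1/2$, and on $\mathcal R$ we may take $B=CN$. In case (2) we have $\gamma>0$ and $B=0$. In both cases, $\eta\le1/4$ and $\eta^2B\le1$ once $\sigma$ is small. By isotropy $\E P$ is the uniform measure. So Lemma~\ref{lem:comp} and Jensen's inequality give
\[
\E\big[\mathbf 1_{\mathcal R}\widetilde P(|u|\ge r)\big]\le Ce^{-r^2/6}.
\]

On $\mathcal R$, the drift of $u$ under the truncated dynamics is $O(\sqrt N)$, and its quadratic variation rate is at most $2$. So after time $\tau$, with conditional probability at least $1/2$, the process stays in $\{|u|\ge r\}$ for time $1/N$. If $\tau\le T$, the exponential time falls in this window with probability at least $1/(CNT)$. Consequently
\[
\prob(\tau\le T)\le\prob(\mathcal R^c)+CNTe^{-r^2/6}\longrightarrow0 .\qedhere
\]
\end{proof}

\end{document}
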